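# Minimax estimation of the integrated squared sparsity in nonparametric quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The variance of a nonparametric quantile regression fit, and hence its optimal bandwidth, depends on the integrated squared sparsity. We determine how accurately this quantity can be estimated with $d$ covariates. The joint density is assumed to be bounded away from zero in a strip around the quantile surface, where it is Hölder of known orders $\alpha$ in the covariates and $\beta$ in the response. The design density and the conditional distribution function share the smoothness $\alpha$. With $\kappa=d/\alpha$, the minimax root mean squared error is of exact order

$$n^{-\frac{\beta}{2\beta+1}}+\mathbb I(\beta>2)\,n^{-\frac{4\beta-2}{4\beta+1+\beta\kappa}}+\{n(\log n)^{1+\kappa}\}^{-\frac{\beta}{2+\kappa}}.$$

The only exception is the point $(\beta,\kappa)=(2,3)$, where we obtain the exponent alone. The first term is the usual rate for a univariate density. The other two arise because the quantile surface is unknown. The same rate holds for the integral of every nonzero power of the sparsity.

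**Keywords** Quantile regression · Sparsity · Minimax rate · Nonsmooth functional

**Mathematics Subject Classification** 62G08 · 62G20 · 62C20

## 1 Introduction

The precision of a quantile regression fit is governed by the density of the response at the quantile being estimated. Bandwidth selectors and standard errors therefore require this density along a surface that is itself unknown.

Consider $n$ independent observations from the model

$$Y=q_\tau(X)+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid X)=\tau,$$

where $X$ has density $g$ on $[0,1]^d$ and $Y$ has conditional density $f(y|x)$. The sparsity is $s_\tau(x)=1/f(q_\tau(x)|x)$. For $d=1$, the asymptotically optimal bandwidth of the local linear estimator is proportional to

$$\left[\frac{\tau(1-\tau)\int s_\tau(x)^2\,dx}{n\int q_\tau^{(2)}(x)^2g(x)\,dx}\right]^{1/5},$$

see Fan et al. (1994) and Yu and Jones (1998). The denominator has a direct counterpart in mean regression, whereas the numerator poses a different kind of estimation problem.

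Yu and Jones (1998) handled the numerator with a Gaussian reference model. Conde-Amboage and Sánchez-Sellero (2019) estimated it nonparametrically, through a difference quotient of two fitted quantile curves. They obtained an error $O_P(n^{-2/5})$ and proposed several covariates as an extension. This raises two questions: what is the best possible accuracy, and when does integration over $x$ remove the effect of the covariates?

We answer both for the family

$$S=S_{\lambda,\mu}=\int s_\tau(x)^\lambda g(x)^\mu\,dx,\qquad \lambda\ne0,\ \mu\in\mathbb R. \tag{1}$$

The integrated squared sparsity is $S_{2,0}$. The integrals $S_{2,-1}$, $S_{4,-1}$ and $S_{4,-2}$ enter the pilot bandwidths of Conde-Amboage and Sánchez-Sellero (2019). Up to known weights, $S_{-1,1}$ appears in the covariance matrix of regression quantiles (Powell 1991), and $S_{-2,1}$ in their efficiency bound (Newey and Powell 1990).

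Without covariates, sparsity estimation goes back to Siddiqui (1960) and Bloch and Gastwirth (1968); see Jacobsen and Neumeyer (2026) for a recent proposal. The closest minimax theory concerns integrals over hypersurfaces. Qiao (2021) and Chen and Gao (2025) showed that such integrals can be estimated at the one-dimensional nonparametric rate, and the latter authors proved that this rate is optimal. For nonlinear functionals and unknown surfaces, their upper bounds require enough smoothness relative to the dimension.

At low smoothness, sharp results are available for smooth integral functionals (Bickel and Ritov 1988; Birgé and Massart 1995; Kerkyacharian and Picard 1996). They do not cover (1), which evaluates one unknown function at the zero of another. We know of no earlier determination of its minimax rate in this range.

In this work the joint density is bounded below around the quantile surface and has known Hölder smoothness $\alpha$ in $x$ and $\beta$ in $y$, as specified in conditions A1–A3 below. With $\kappa=d/\alpha$, we prove that the minimax rate is

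$$r_n=n^{-\frac{\beta}{2\beta+1}}+\mathbb I(\beta>2)\,n^{-\frac{4\beta-2}{4\beta+1+\beta\kappa}}+\{n(\log n)^{1+\kappa}\}^{-\frac{\beta}{2+\kappa}} \tag{2}$$

whenever $(\beta,\kappa)\ne(2,3)$. Each term dominates in some open set of parameters, even for $d=1$. The second comes from an undetectable correlation between the position of the quantile and the slope of the density there. The third comes from oscillations of the density that are too narrow for the quantile to be located within them.

Two established ideas are used. The first is a Taylor expansion around a pilot estimator, with truncated U-statistics as corrections (Kerkyacharian and Picard 1996; Robins et al. 2008). The second is unbiased estimation of an approximation to a nonsmooth functional, with moment matching for the lower bound (Lepski et al. 1999; Cai and Low 2011; Han et al. 2020). For norms of a regression function, that approach smooths at a single resolution and gives an effective sample size $n\log n$. To reach $n(\log n)^{1+\kappa}$, we split the displacement of the quantile over many resolutions and use a different polynomial degree for each.

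Section 2 constructs the estimator and states the main theorem. Section 3 presents the three models responsible for the terms of (2), and Sect. 4 gives the conclusions. The proofs are in the Appendix.

## 2 Proposed estimator

Let $p(x,y)=g(x)f(y|x)$ be the joint density. A prime or the symbol $\partial$ denotes differentiation in $y$, and $\|\cdot\|$ is the supremum norm. The function

$$G(x,y)=\int\{\mathbb I(z\le y)-\tau\}\,p(x,z)\,dz$$

is linear in $p$, satisfies $G'=p$ and vanishes at $y=q_\tau(x)$.

The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of exponent $s+1-\lceil s\rceil$ of the highest ones. Let $\mathcal P=\mathcal P(\alpha,\beta,M)$ be the class of densities on $[0,1]^d\times\mathbb R$ satisfying these conditions:

- **A1** For all $x$, $|q_\tau(x)|\le1/2$, and $p(x,y)\ge1/M$ when $|y|\le1$.
- **A2** For all $x$, the $C^\beta$ norm of $p(x,\cdot)$ on $[-1,1]$ is at most $M$.
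- **A3** The $C^\alpha$ norms of $g$, of $G(\cdot,0)$ and of $p(\cdot,y)$, $|y|\le1$, are at most $M$.

No moments or mixed derivatives are required. Define

$$D_1=2\beta+1,\qquad D_2=\frac{\beta(4\beta+1+\beta\kappa)}{4\beta-2},\qquad D_3=2+\kappa, \tag{3}$$

with $D_2$ replaced by zero if $\beta\le2$. Put

$$D=\max(D_1,D_2,D_3),\qquad b_*=n^{-1/D},\qquad \varrho=b_*^\beta,\qquad \Delta=n^{-1/D_3}.$$

Then $\varrho$ and $r_n$ agree up to a logarithmic factor, and $\varrho\le r_n$ if $D\in\{D_1,D_2\}$.

Fix a small $\eta>0$, and let $b_0$ be the smallest number $2^{-i}$ that is at least $\max(b_*,n^\eta\Delta)$. When $D>D_3$, we take $\eta$ so small that this maximum is $b_*$.

From the data we extract three independent samples whose sizes are Poisson with mean $n/4$. This fails only with exponentially small probability. As constant factors do not affect (2), we write $n$ for their mean size.

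### 2.1 Pilot estimation

Let $\zeta$ be a smooth function supported in $(-1,1)$ and equal to one on $[-3/4,3/4]$. Extend $H(x,y)=\zeta(y)G(x,y)$ with period $2\pi$ in $y$. Then

$$S=\int\Psi\big(g(x),H(x,\cdot)\big)\,dx,\qquad \Psi(g,H)=g^{\lambda+\mu}H'(y_H)^{-\lambda},$$

where $y_H$ is the zero of $H$ in $[-3/4,3/4]$. The pilot is built in three steps.

**1. Decompose in the response.** Let $K$ be a real Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$, and let $K_b=K(\cdot/b)/b$. For $b=1/2,1/4,\dots$ put

$$H_b=(K_b-K_{2b})*H,\qquad u_b=H_b/b.$$

For $b=1$ put $u_1=(g,K*H)$, so that $g$ is carried as an extra coordinate and $(g,H)=\sum_b b\,u_b$. Each $u_b$ is a trigonometric polynomial in $y$ of degree at most $1/b$. It has the form $u_b(x,y)=\int\psi_b(y,z)p(x,z)\,dz$ with a known kernel $\psi_b$.

**2. Decompose in the covariate.** A partition into dyadic cubes of side $h$ will be indexed by its *level* $a=h^\alpha$, so that the cubes have volume $a^\kappa$. Let $\Pi_a$ be the $L_2(dx)$ projection onto piecewise polynomials of degree less than $\alpha$ on this partition. Put $u_{1,b}=\Pi_1u_b$, and $u_{a,b}=(\Pi_a-\Pi_{2^\alpha a})u_b$ for $a<1$.

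**3. Estimate the components with little noise.** For $a\ge1/n$ and $b\ge b_0$, let

$$\sigma_{a,b}=(na^\kappa b)^{-1/2},\qquad m_{a,b}=\min(a,\ b^\beta,\ \sigma_{a,b}\log n). \tag{4}$$

If $m_{a,b}=\sigma_{a,b}\log n$, let $\bar u_{a,b}$ be the empirical version of the linear functional $u_{a,b}$, that is, $1/n$ times the sum of its kernel over the first sample. Otherwise let $\bar u_{a,b}=0$.

With sums over $a\ge1/n$ and $b\ge b_0$, write

$$(\bar g,\bar H)=\sum b\,\bar u_{a,b},\qquad (g^\circ,H^\circ)=\sum b\,u_{a,b},\qquad e_{a,b}=u_{a,b}-\bar u_{a,b}.$$

Let $\bar q(x)$ be the zero of $\bar H(x,\cdot)$ in $[-3/4,3/4]$. Finally, put $\bar f(x)=\bar H'(x,\bar q(x))$ and $\bar w=-\lambda\bar g^{\lambda+\mu}\bar f^{-\lambda-1}$.

### 2.2 Bias corrections

For a bounded complex function $\phi$, the product $\prod_i\{1+\phi(X_i,Y_i)/n\}$ over the second sample is unbiased for $\exp\int\phi p$. Differentiation in $\phi$ gives an unbiased estimator of any product of linear functionals of $p$, with or without an exponential factor. We extend this rule by linearity and call the result the *canonical estimator*. For polynomials it is a sum of U-statistics.

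**Low frequencies**

To estimate $S^\circ=\int\Psi(g^\circ,H^\circ)\,dx$, expand it around $(\bar g,\bar H)$ up to order $J=\lceil2/\eta\rceil$. Apart from the known constant term, this gives the terms

$$\frac1{k!}\int\Psi^{(k)}(\bar g,\bar H)\,[\,b_1e_{a_1,b_1},\dots,b_ke_{a_k,b_k}]\,dx,\qquad 1\le k\le J. \tag{5}$$

All terms with $k=1$ are estimated canonically. For $k\ge2$, write $m_i=m_{a_i,b_i}$ and

$$\delta_k=b_0^{(1-\beta/k)_+}/\log^2n,\qquad \delta=\min(b_1,\dots,b_k,\delta_k).$$

For a nonempty $U\subset\{1,\dots,k\}$, let $Q_U$ be the product of the $a_i$, $i\in U$, with one smallest factor removed. Define

$$B=\prod_{i=1}^k\frac{b_im_i}{\delta},\qquad N_U=Q_U^{-\kappa/2}\prod_{i\in U}\frac{(b_i/n)^{1/2}}{\delta}\prod_{i\notin U}\frac{b_im_i}{\delta}. \tag{6}$$

It will be shown that, up to constants, $B$ bounds the size of (5) and $\sum_UN_U$ bounds the standard deviation of its canonical estimator. The term is estimated if $\sum_UN_U\le B$ and is dropped otherwise. The resulting sum is denoted by $\hat S^\circ$.

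**High frequencies**

This correction is used only when $D=D_3$. Its targets are

$$T_b=\int\bar w(x)H_b'(x,q_\tau(x))\,dx,\qquad b<b_0.$$

Here the error of $\bar q$ may exceed the wavelength $b$, so a Taylor expansion of fixed order is not accurate enough.

Let $\Lambda=\eta\log n$ if $D_1<D_3$, and $\Lambda=1$ if $D_1=D_3$. Put

$$\omega=(n\Lambda^{1+\kappa})^{-1/(2+\kappa)},\qquad \ell=\lfloor\beta\rfloor.$$

For $\omega\le b<b_0$, let $a_0$, $a_I$ and $a_{I+1}$ be the smallest levels not below $\Lambda\omega$, $\omega$ and $\omega(\omega/b)^\ell$, respectively, and let $a_0>\dots>a_I$ be consecutive levels. With $\Pi_{a_{-1}}=0$, define the linear functionals

$$t_i(x)=-\frac{\{(\Pi_{a_i}-\Pi_{a_{i-1}})G\}(x,\bar q(x))}{\bar f(x)},\qquad 0\le i\le I+1.$$

Their sum approximates $q_\tau-\bar q$. We approximate translation by this sum with the operator

$$\mathcal T(x)=e^{t_0\partial}\prod_{i=1}^{I+1}P_{\nu_i}(t_i\partial),\qquad P_\nu(v)=\sum_{l=0}^{\nu}\frac{v^l}{l!}. \tag{7}$$

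The degrees are $\nu_{I+1}=\ell$ and $\nu_i=\lceil C_1a_i/\omega\rceil$ for $1\le i\le I$, where $C_1$ is a large constant depending only on the class.

The operator multiplies each trigonometric monomial by a functional that has a canonical estimator. Substituting these estimators gives $\hat{\mathcal T}(x)$. With a sum over the third sample, set

$$\hat T_b=\frac1n\sum_j\bar w(X_j)\,\big\{\hat{\mathcal T}(X_j)\,b\,\partial\psi_b(\cdot,Y_j)\big\}(\bar q(X_j)). \tag{8}$$

The final estimator $\hat S$ is $\hat S^\circ$ if $D>D_3$, and $\hat S^\circ+\sum_{\omega\le b<b_0}\hat T_b$ if $D=D_3$. It is truncated to a bounded interval containing the range of $S$ over $\mathcal P$, and is set to a constant if some step is undefined.

### 2.3 Theoretical performance

**Theorem 1** *Let $d\ge1$, $\tau\in(0,1)$, $\alpha,\beta>0$, $\lambda\ne0$, $\mu\in\mathbb R$ and $M\ge2/\min(\tau,1-\tau)$. If $(\beta,\kappa)\ne(2,3)$ and $\eta$ is small enough, there is a constant $C$ such that, for all large $n$,*

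$$\sup_{p\in\mathcal P}\big\{\mathbb E_p(\hat S-S)^2\big\}^{1/2}\le Cr_n. \tag{9}$$

*For every $(\beta,\kappa)$ there is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde S}\sup_{p\in\mathcal P}\mathbb P_p\big(|\tilde S-S|\ge cr_n\big)\ge\frac15, \tag{10}$$

*where the infimum is over all estimators. The lower bound holds even if the design is known to be uniform.*

At $(\beta,\kappa)=(2,3)$, the bound (9) can be applied with any smaller value of $\alpha$ and a larger $M$. Together with (10), this shows that the minimax error there is $n^{-2/5+o(1)}$.

Comparing the exponents in (3) gives the exact condition under which the covariates have no cost.

**Corollary 1** *Under the conditions of Theorem 1, with $(\beta,\kappa)\ne(2,3)$, the rate $n^{-\beta/(2\beta+1)}$ is attainable uniformly over $\mathcal P$ if and only if*

$$\frac d\alpha\le\begin{cases}2\beta-1,&\beta\le2,\\[2pt] 4-1/\beta-2/\beta^2,&\beta>2.\end{cases}$$

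With one covariate and $\beta=2$, the order $n^{-2/5}$ found by Conde-Amboage and Sánchez-Sellero (2019) is thus the minimax order, and any $\alpha>1/3$ suffices to reach it. With $\beta=3$ and $\alpha\ge9/31$, the minimax order is $n^{-3/7}$. Table 1 describes the isotropic case.

**Table 1** Dimensions in which each term of (2) is the minimax rate when $\alpha=\beta$. The excluded point corresponds to $\beta=2$, $d=6$

| $\beta$ | First term | Second term | Third term |
|---|---|---|---|
| 1 | $d=1$ | none | $d\ge2$ |
| 2 | $d\le5$ | none | $d\ge7$ |
| 3 | $d\le10$ | $11\le d\le57$ | $d\ge58$ |
| 4 | $d\le14$ | $d\ge15$ | none |

*Remark 1* The functional $S_{-1,1}$ is the density of $\varepsilon$ at zero. If $q_\tau$ were known, a kernel estimator would attain $n^{-\beta/(2\beta+1)}$ for all $d$ and $\alpha$. For this functional, the last two terms of (2) are therefore entirely the price of not knowing the quantile surface.

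## 3 Least favourable models

Let $f_0=\min(\tau,1-\tau)$. We start from a uniform $X$ and an independent $Y$, uniform on $[-\tau/f_0,(1-\tau)/f_0]$, for which $G(x,y)=f_0y$ when $|y|\le1$. The density is changed only in this strip, and $g$ remains equal to one. In this section $c$ is a small positive constant.

The first model changes the density at the quantile and leaves the quantile fixed:

$$\text{Model 1:}\quad G(x,y)=f_0y\pm cb^\beta y\,\zeta(y/b).$$

The other two move the quantile. Let $\varphi$ be smooth, with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on a set of volume at least $3/4$. Given a small $a>0$, divide the covariate space into cubes $R$ of side $h=1/\lfloor(c/a)^{1/\alpha}\rfloor$. Let $\varphi_R$ be the copy of $\varphi$ rescaled to $R$, and put

$$t(x)=\sum_R\theta_R\,\varphi_R(x),\qquad |\theta_R|\le a.$$

In the second model, the $\theta_R=\pm a$ have independent fair signs:

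$$\text{Model 2:}\quad G(x,y)=f_0y-t(x)\zeta(y)\pm t(x)\frac{y^2}{2b}\,\zeta(y/b).$$

Under the plus sign the quantile always moves towards higher density, and under the minus sign towards lower density. The displacement has the same distribution in both cases, and so does the slope of the density at zero. Only their association changes.

In the third model, the density has a fixed ripple:

$$\text{Model 3:}\quad G(x,y)=f_0y-t(x)\zeta(y)+cb^{\beta+1}\sin(y/b)\,\zeta(2y).$$

Even when the ripple is known, the data cannot tell whether the quantile surface lies mostly on its crests or mostly in its troughs.

## 4 Conclusions and extensions

Under A1–A3, we have obtained the exact minimax order for the integrated squared sparsity, and for all the functionals (1), except at $(\beta,\kappa)=(2,3)$. Integration over the covariates leaves a one-dimensional problem only in the range given by Corollary 1. Outside it the loss is polynomial and affects every estimator.

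The construction is meant to establish attainability. It uses $\alpha$, $\beta$ and $M$, and its numerical performance has not been studied. Adaptation to unknown smoothness, design densities rougher than allowed by A3, and the exact order at the excluded point are not settled here. The results concern the sparsity factor in a plug-in bandwidth; the curvature must be estimated separately.

## Appendix: Upper and lower bounds for the risk

### Derivation of (9)

Constants $C,c>0$ do not depend on $n$, on $p\in\mathcal P$ or on the levels. A quantity is called *negligible* if it is $O(\varrho n^{-c})$. A sum of at most a power of $\log n$ negligible terms is $o(r_n)$.

We repeatedly use Bernstein's inequality $\|v'\|\le\|v\|/b$ for trigonometric polynomials of degree at most $1/b$. By duality it also holds for polynomials with values in a Hilbert space.

**Step 1. The components and the pilot.** For $b<1$, all moments of $K_b-K_{2b}$ vanish. Since $H(x,\cdot)$ is bounded in $C^{\beta+1}$, we have $\|u_b\|\le Cb^\beta$. Moreover $u_b=\tilde K_b*H'$, where $\tilde K$ is the Schwartz primitive of $K-K_2$. Hence $u_b(\cdot,y)$ is bounded in $C^\alpha$, and

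$$\|u_{a,b}\|\le C\min(a,b^\beta).$$

The same formula shows that $\psi_b(y,z)$ is a bounded function plus $\zeta(z)$ times the periodization of $\tilde K_b(y-z)$. Thus $|\psi_b|\le C/b$ and

$$\sup_{x,y}\int\big|(b\partial)^l\psi_b(y,z)\big|^2p(x,z)\,dz\le C/b. \tag{11}$$

This is immediate for $l=0$, and Bernstein's inequality extends it to every $l$ with the same constant. All these bounds also hold for $b=1$.

Consider a component estimated in Sect. 2.1. At each point, $\bar u_{a,b}$ is a Poisson sum with variance at most $C\sigma_{a,b}^2$ and summands bounded by $C\sigma_{a,b}^2$. Since $\sigma_{a,b}\log n\le1$, the exponential inequality for Poisson sums shows that its error exceeds $\sigma_{a,b}\log n$ with probability at most $2e^{-c\log^2n}$.

This error is piecewise polynomial in $x$ and trigonometric in $y$. Its supremum is therefore at most a constant times its maximum over $O(a^{-\kappa}/b)=O(n)$ fixed points. Hence, outside an event of probability $O(n^{-2})$,

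$$\|e_{a,b}\|\le Cm_{a,b}\quad\text{for all }a\ge1/n,\ b\ge b_0.$$

The exceptional event is harmless because $\hat S$ is bounded. From now on we condition on a first sample outside it.

By (4), $b\,m_{a,b}\le\Delta\log n$ and $m_{a,b}\le n^{-1/(2+\kappa+1/\beta)}\log n$. There are $O(\log^2n)$ components, so

$$\begin{gathered}\|\bar g-g^\circ\|+\|\bar H-H^\circ\|\le C\Delta\log^3n,\qquad \|\partial(\bar H-H^\circ)\|\le Cn^{-c},\\ \|\partial^{l+1}\bar H\|+\|\partial^{l+1}H^\circ\|\le Cb_0^{-(l-\beta)_+}\log^2n\qquad(l\ge1).\end{gathered} \tag{12}$$

Since $1/n\le b_0^{\beta+1}$, we also have

$$\|g-g^\circ\|\le C/n,\qquad \|H-H^\circ\|\le Cb_0^{\beta+1},\qquad \partial(H-H^\circ)=\sum_{b<b_0}H_b'+O(1/n).$$

For large $n$, every convex combination of $H$, $H^\circ$ and $\bar H$ thus has derivative between $1/(2M)$ and $2M$ on $[-3/4,3/4]$, and a unique zero there.

The zeros of $H$ and $H^\circ$ differ by $O(b_0^{\beta+1})$. By (12), moving from one to the other changes $\partial H^\circ$ by $O(b_0^{\beta+\min(\beta,1)}\log^2n)$. The mean value theorem now gives

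$$S=S^\circ+\sum_{b<b_0}T_b+O(b_0^\beta n^{-c_0}),\qquad |T_b|\le Cb^\beta, \tag{13}$$

where $c_0>0$ is the same for all small $\eta$. The remainder is negligible if $\beta\eta<c_0$. If $D>D_3$, the sum in (13) is $O(\varrho)=O(r_n)$.

**Step 2. Variance of canonical estimators.** Let $W_1,W_2$ be independent isonormal Gaussian processes on $L_2(p)$, and put $Z=(W_1+\mathrm iW_2)/\sqrt{2n}$. For a functional $F$, let $F(p+Z)$ be the result of replacing every $\int\phi p$ by $\int\phi p+Z(\phi)$. Canonical estimators satisfy

$$\mathbb E\,\hat F_1\overline{\hat F_2}=\mathbb E\,F_1(p+Z)\overline{F_2(p+Z)}. \tag{14}$$

Indeed, for $F_j=\exp\int\phi_jp$, both sides equal $\exp\int(\phi_1+\overline{\phi_2}+\phi_1\overline{\phi_2}/n)\,p$. The general case follows by differentiation and linearity. In particular, $\hat F$ and $F(p+Z)$ have the same mean and variance. This is the Poisson Fock space isometry (Last and Penrose 2011) in the form of Bargmann (1961).

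**Step 3. The terms of the expansion.** By repeated implicit differentiation, the $k$th derivative of $\Psi$ in directions $(\gamma_i,v_i)$ is a finite sum of products. Each product has one factor for each $i$, either $\gamma_i$ or some $v_i^{(l)}(y_H)$ with $0\le l\le k$. The coefficients are continuous functions of $g>0$, $H'(y_H)>0$ and $H''(y_H),\dots,H^{(k+1)}(y_H)$.

The slope at the zero is unchanged by the rescaling $H\mapsto\delta^{-1}H(y_0+\delta\,\cdot)$. Therefore, if $\delta^l|H^{(l+1)}(y_H)|\le C$ for $1\le l\le k$, the derivative is a sum with bounded coefficients of products of factors $\gamma_i$ and $\delta^{l-1}v_i^{(l)}(y_H)$.

First take $\delta=b_0$ along the segment from $(\bar g,\bar H)$ to $(g^\circ,H^\circ)$. Bernstein's inequality gives the required condition. Together with (12), it also bounds each factor by $C\Delta\log^3n/b_0\le n^{-\eta/2}$. The Taylor remainder is thus $O(1/n)$.

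Next take the $\delta$ of Sect. 2.2, which satisfies $\delta\ge b_0$ for large $n$. The condition holds at $\bar H$ by (12), because $l(1-\beta/k)_+\ge(l-\beta)_+$ for $l\le k$. Hence (5) is a sum of boundedly many integrals

$$\int w(x)\prod_{i=1}^kL_i(x)\,dx,\qquad |w|\le C\prod_{i=1}^k\frac{b_i}\delta.$$

Here $w$ is known, and $L_i(x)$ is either $(b_i\partial)^{l_i}e_{a_i,b_i}(x,\bar q(x))$ or the $g$ coordinate of $e_{a_i,b_i}$. As $|L_i|\le Cm_i$, the term is at most $CB$ in absolute value.

For the variance, (14) replaces $L_i(x)$ by $L_i(x)+Z_i(x)$. Let $h_i=a_i^{1/\alpha}$ and $h_{ij}=\max(h_i,h_j)$. The projection kernels at level $a_i$ are bounded by $Ch_i^{-d}$ and have range $Ch_i$. By (11) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E\,Z_i(x)\overline{Z_j(\tilde x)}\big|\le\frac{C\,\mathbb I(|x-\tilde x|\le Ch_{ij})}{n\,(b_ib_j)^{1/2}\,h_{ij}^d}.$$

Expand the product according to the set $U$ of noise factors. By the complex Wick formula, the covariance of $\prod_UZ_i$ at $x$ and $\tilde x$ is a sum, over permutations $\pi$ of $U$, of products of these covariances. The double integral of the absolute value of one such product is at most

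$$C\,\frac{\min_{U}h_{i\pi(i)}^d}{\prod_Uh_{i\pi(i)}^d}\prod_U\frac1{nb_i}\le C\,Q_U^{-\kappa}\prod_U\frac1{nb_i}.$$

The inequality holds because a product with its smallest factor removed is nondecreasing in each factor. The standard deviation is therefore at most $C\sum_UN_U$. Whether it is estimated or dropped, a term with $k\ge2$ contributes at most

$$C\sum_U\min(B,N_U) \tag{15}$$

to the root mean squared error.

**Step 4. Two numerical bounds.** We call the case $j=2$, $D=D_2$ *critical*.

**Lemma 1** *Assume $(\beta,\kappa)\ne(2,3)$. Let $a_1,\dots,a_j\in(0,1]$ and $b_0\le b\le1$, and let $Q$ be the product of the $a_i$ with one smallest factor removed. Define*

$$\begin{aligned}E_1&=\min\big\{b^{1-j}\min(a_1,b^\beta)\,a_2\cdots a_j,\ (n^{-j}b^{1-2j}Q^{-\kappa})^{1/2}\big\},\\ E_2&=b_*^{-(j-\beta)_+}\min\big\{a_1\cdots a_j,\ (n^{-j}Q^{-\kappa})^{1/2}\big\}.\end{aligned}$$

*For each fixed $j\ge1$, $E_1\le\varrho$ and $E_2$ is negligible. For $j\ge2$, $E_1$ is negligible except in the critical case.*

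*Proof* For $j=1$ we have $E_1\le(nb_*)^{-1/2}\le\varrho$. Also $E_2\le n^{-1/2}$ if $\beta\ge1$, and $E_2\le\varrho(nb_*^2)^{-1/2}\le\varrho b_*^{\kappa/2}$ if $\beta<1$.

Let $j\ge2$, and suppose that the first entry of $E_1$ is at least $\gamma\varrho$, where $0<\gamma\le1$. The inequalities $Q\ge a_2\cdots a_j$ and $Q\ge(a_1\cdots a_j)^{(j-1)/j}$ show that the square of the second entry is at most $\gamma^{-\kappa}\min\{v_1(b),v_2(b)\}$, where

$$v_1(b)=n^{-j}b^{1-2j}(\varrho b^{j-1-\beta})^{-\kappa},\qquad v_2(b)=n^{-j}b^{1-2j}(\varrho b^{j-1})^{-\kappa(j-1)/j}.$$

It suffices to show that $\min(v_1,v_2)\le\varrho^2$, with an extra factor $n^{-c}$ outside the critical case. One then takes $\gamma=1$ or $\gamma=n^{-c/(2+\kappa)}$. We have

$$v_1(b_*)=\varrho^2\,(nb_*^{D_1})^{-1}(nb_*^{D_3})^{-(j-1)}\le\varrho^2.$$

The extra factor is present here unless $D_1=D_3=D$, and in that case $b\ge n^\eta b_*$.

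If $\beta\le1$, then $v_2(b)\le(b_*/b)^{2j-1}v_1(b_*)$, which proves the claim.

If $\beta>1$, the two functions cross at $b_\times=\varrho^{1/(j\beta-j+1)}>b_*$. Their common value there is $\varrho^2(nb_*^{F_j})^{-j}$, where

$$F_j=\frac{\beta D_1+(j-1)\beta^2D_3}{j(j\beta-j+1)}.$$

Use $v_1$, which is a power function, on $[b_*,b_\times]$, and use $v_2$, which is decreasing, beyond $b_\times$. It remains to check that $F_j\le D$, with strict inequality outside the critical case. The coefficients of $D_1$ and $D_3$ in $F_j$ add up to

$$1-\frac{(j-1)(\beta-1)(j-\beta)}{j(j\beta-j+1)}. \tag{16}$$

For $1<\beta\le2$ this gives $F_j<D$, unless $j=\beta=2$ and $D_1=D_3$, which is the excluded point. For $\beta>2$ we have $F_2=D_2$ and

$$\frac{F_j}\beta=\frac{2\beta+1/j}{j(\beta-1)+1}+\beta\kappa\,\frac{j-1}{j\{j(\beta-1)+1\}}.$$

The first fraction is strictly decreasing in $j$. The second is at most its value at $j=2$, since $j-2\le(\beta-1)(j-2)^2$. Thus $F_j<D_2$ for $j\ge3$, and the claims about $E_1$ follow.

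If $2\le j\le\beta$, then $E_2$ equals $E_1$ at $b=1$. It is negligible because $v_2(1)\le b_\times^{2j-1}\varrho^2$.

If $j>\beta$ and $b_*^{\beta-j}a_1\cdots a_j\ge\gamma\varrho$, then $Q\ge\gamma b_*^{j-1}$. Therefore

$$E_2^2\le\gamma^{-\kappa}\varrho^2(nb_*^{D_3})^{-j}b_*^\kappa\le\gamma^{-\kappa}\varrho^2b_*^\kappa.$$

Taking $\gamma=b_*^{\kappa/(2+\kappa)}$ completes the proof. ∎

**Step 5. The error at low frequencies.** For $k=1$, add the terms over $a$ before bounding their variance. The projections telescope, and Step 3 gives a standard deviation of at most $C(nb)^{-1/2}+C\delta_1^{-1}n^{-1/2}$ for each $b$. The first parts add up to $C(nb_0)^{-1/2}\le Cn^{-\beta/(2\beta+1)}$. The second parts are negligible, as in the case $j=1$ of Lemma 1.

For $k\ge2$, the number of terms is at most a power of $\log n$. Relabel so that $b_1$ is the smallest $b_i$, and let $j=|U|$. Every factor $b_im_i/\delta$ is at most $n^{-\eta/2}$. There are two cases in (15).

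*(a) $\delta=b_1$ and $1\in U$.* By (6), $\min(B,N_U)\le n^{-(k-j)\eta/2}E_1$, with $b=b_1$ and the levels indexed by $U$. This is negligible unless $k=j=2$ and $D=D_2$.

*(b) All other cases.* Let $V=\delta^{-j}\prod_{i\notin U}(b_im_i/\delta)$. If $\delta=b_1$ and $1\notin U$, then $V\le b_1^{\beta-j}$. If $\delta=\delta_k$, then

$$V\le\delta_k^{-k}b_0^{k-j}=b_0^{\min(k,\beta)-j}\log^{2k}n.$$

In either situation $V\le b_*^{-(j-\beta)_+}\log^{2k}n$. Hence $\min(B,N_U)\le E_2\log^{2k}n$, which is negligible.

It remains to add the critical terms of case (a). Here $\beta>2$, and $D_2\ge D_1$ gives $\kappa\ge4-1/\beta-2/\beta^2>3$. With $b_\times=\varrho^{1/(2\beta-1)}$, write $b_1=b_\times e^{v}$ and $a_i=b_\times^\beta e^{z_i}$, and let $z=\max(z_1,z_2)$. By (6),

$$\min(B,N_U)\le\varrho\,b_2^{1/2}\exp\min\Big\{z_1+z_2-v,\ \ z_2+(\beta-1)v,\ \ -\frac{\kappa z+3v}2\Big\}.$$

Suppose that the three entries are nonnegative. The last two give $\{\kappa(\beta-1)-3\}v\ge0$, so $v\ge0$ and then $z\le0$. The first entry now forces $z_1=z_2=v=0$.

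By continuity and homogeneity, the minimum is therefore at most $-c(|z_1|+|z_2|+|v|)$. The sum over the geometric grids for $a_1,a_2,b_1,b_2$ is $O(\varrho)$, which is $O(r_n)$ because $D=D_2$.

Thus $\hat S^\circ-S^\circ$ has root mean square $O(r_n)$. By (13), this proves (9) when $D>D_3$.

**Step 6. The error at high frequencies.** Let $D=D_3$, so that $b_*=\Delta$ and $b_0\asymp n^\eta\Delta$. The constants $C$ in this step do not depend on $\eta$. The terms of (13) with $b<\omega$ add up to $O(\omega^\beta)=O(r_n)$.

Consider first the bias. For small $\eta$ we have $b_0^{\beta+1}\le\Delta$, and so $|\bar q-q_\tau|\le C\Delta\log^3n$. Between these two points, $p(x,\cdot)$ differs from $\bar f(x)$ by at most a negative power of $n$ that does not depend on $\eta$. Applying the mean value theorem to $G$, and reducing $c_0$ if necessary, gives

$$\Big|\bar q+\sum_{i=0}^{I+1}t_i-q_\tau\Big|\le Ca_{I+1}+C\Delta n^{-c_0}.$$

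By A3, $|t_{I+1}|\le C\omega$ and $|t_i|\le C_0a_i$ for $1\le i\le I$. Choose $C_1=\max(e^2C_0,\ell,1)$.

On trigonometric polynomials of degree at most $1/b$, real translations have norm one. Taylor's theorem and Bernstein's inequality give, in operator norm,

$$\|P_{\nu_i}(t_i\partial)-e^{t_i\partial}\|\le\frac{(|t_i|/b)^{\nu_i+1}}{(\nu_i+1)!}\le e^{-\nu_i}\Big(\frac\omega b\Big)^{\ell+1},\qquad 1\le i\le I.$$

For $i=I+1$ the bound is $C(\omega/b)^{\ell+1}$. Since $\sum_ie^{-\nu_i}\le C$, the operator (7) is within $C(\omega/b)^{\ell+1}$ of translation by $\sum_it_i$. The mean of (8) is $\int\bar w\,(\mathcal TH_b')(\bar q)\,dx$, so

$$|\mathbb E\hat T_b-T_b|\le Cb^\beta(\omega/b)^{\ell+1}+Cb^{\beta-1}\Delta n^{-c_0}.$$

The first terms add up to $O(\omega^\beta)$, because $\ell+1>\beta$. The second terms add up to $O(\varrho n^{\beta\eta-c_0}\log n)$, which is negligible.

Now consider the variance. In (14), each $t_i$ becomes $t_i+Z_i$, with

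$$\mathbb E|Z_i|^2\le\frac C{na_i^\kappa}\le C\Lambda\omega^2\Big(\frac{a_0}{a_i}\Big)^{\kappa}.$$

Factor the real translation $e^{t_0\partial}$ out of the perturbed operator. What remains is a power series in $b\partial$, and the absolute values of its coefficients add up to at most

$$\Xi=e^{|Z_0|/b}\prod_{i=1}^{I+1}P_{\nu_i}\big(|t_i+Z_i|/b\big).$$

Let $\Gamma_b^2=\sup_x\mathbb E\,\Xi^2$. By (11), (14) and Minkowski's inequality, the conditional variance of (8) given the second sample has expectation at most $C\Gamma_b^2/(nb)$.

The conditional mean of (8) is $\int\bar w\,(\hat{\mathcal T}H_b')(\bar q)\,dx$. Its integrand has second moment at most $C\Gamma_b^2b^{2\beta}$ and is independent across cubes of level $a_0$. Hence

$$\{\mathbb V\mathrm{ar}\,\hat T_b\}^{1/2}\le C\Gamma_b\big\{b^\beta a_0^{\kappa/2}+(nb)^{-1/2}\big\}. \tag{17}$$

To bound $\Gamma_b$, use $P_\nu(v)\le A^\nu e^{v/A}$, valid for $v\ge0$ and $A\ge1$, with $A_i=(a_0/a_i)^{1+\kappa/2}$. The levels are geometric and $a_0\le C\Lambda\omega$, so

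$$\sum_{i=1}^I\nu_i\log A_i\le C\Lambda,\qquad \sum_{i=1}^I\frac{|t_i|}b\le C\Lambda.$$

By the triangle inequality, $\sum_{i=0}^I|Z_i|/(A_ib)$ has sub-Gaussian norm at most $C\Lambda^{1/2}$. The product of all factors of $\Xi$ but the last thus has $L_4$ norm at most $Ce^{C\Lambda}$.

The last factor has degree $\ell$, and $Z_{I+1}/b$ has standard deviation at most $C\Lambda^{(1+\kappa)/2}(b/\omega)^{\ell\kappa/2-1}$. By the Cauchy–Schwarz inequality,

$$\Gamma_b\le Ce^{C\Lambda}\big\{1+(b/\omega)^{\ell\kappa/2-1}\big\}^{\ell}. \tag{18}$$

In particular $\Gamma_b\le n^{C\eta}$ for large $n$. The first term of (17) is then at most $n^{C\eta}\varrho\Delta^{\kappa/2}$, which is negligible for small $\eta$.

If $D_1<D_3$, the second term of (17) is at most $n^{C\eta}\varrho\,(n\Delta^{D_1})^{-1/2}$, which is also negligible for small $\eta$.

If $D_1=D_3$, then $\beta<2$. Indeed, $\beta=2$ is the excluded point, and $\beta>2$ would give $D_2>D$ by (16). Thus $\Lambda=1$, $\ell\le1$ and $\kappa=2\beta-1<3$. The bound (18) then grows at most like a power of $b/\omega$ smaller than $1/2$, and

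$$\sum_{\omega\le b<b_0}\Gamma_b(nb)^{-1/2}\le C(n\omega)^{-1/2}=Cn^{-\beta/(2\beta+1)}.$$

This completes the proof of (9). ∎

### Derivation of (10)

We may work with a Poisson process of intensity $2np$, since it contains $n$ observations with probability tending to one. For each term of (2), we give two priors on $\mathcal P$ with these properties:

- the values of $S$ under the two priors are separated by a constant multiple of that term;
- the two mixtures have total variation distance at most $1/2$.

Every test between the mixtures then has an error probability of at least $1/4$ under one of them, and (10) follows.

The squared Hellinger distance between two Poisson processes is at most that between their intensities. In each model below, the $C^\alpha$ and $C^\beta$ norms of the perturbations are $O(c)$, and the quantiles tend to zero uniformly. All the densities therefore belong to $\mathcal P$ for small $c$ and large $n$. As $g\equiv1$, we have $S=\int p(x,q_\tau(x))^{-\lambda}\,dx$.

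**Model 1.** Take $b=n^{-1/(2\beta+1)}$. Then $q_\tau\equiv0$ and $S=(f_0\pm cb^\beta)^{-\lambda}$. The squared Hellinger distance is at most $Cc^2nb^{2\beta+1}=Cc^2$. This gives the first term of (2).

**Model 2.** Let $\beta>2$, and take $b=n^{-2/(4\beta+1+\beta\kappa)}$ and $a=cb^\beta$. The quantile is $O(a)=o(b)$, so it solves $f_0q-t\pm tq^2/(2b)=0$. The density there is $f_0\pm tq/b$, and squaring gives

$$p(x,q_\tau(x))^2=f_0^2\pm\frac{2t(x)^2}b.$$

Thus $S$ does not depend on the signs of the $\theta_R$. Its two values differ by a quantity of order $b^{2\beta-1}$, which is the second term of (2).

We compare the two mixtures directly, in the spirit of Robins et al. (2009). In one cube, let $A_\pm$ be the laws of the points with $|y|>1/2$ when $\theta_R=\pm a$. Let $B_\pm$ be the corresponding laws of the remaining points under the plus sign in Model 2. The two mixtures in this cube are

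$$P=\tfrac12(A_+\otimes B_++A_-\otimes B_-),\qquad \tilde P=\tfrac12(A_+\otimes B_-+A_-\otimes B_+).$$

It follows that $P\pm\tilde P=\frac12(A_+\pm A_-)\otimes(B_+\pm B_-)$.

The quantity $\chi(P,\tilde P)=\int(dP-d\tilde P)^2/(dP+d\tilde P)$ lies between the squared Hellinger distance and twice that value. Therefore

$$\chi(P,\tilde P)=\tfrac12\,\chi(A_+,A_-)\,\chi(B_+,B_-)\le C(nh^da^2)(nh^da^2b).$$

The cubes are independent, and $h^d\asymp b^{\beta\kappa}$. The total squared Hellinger distance is at most $Cn^2h^da^4b\le Cc^4$, which is as small as required.

**Model 3.** Let $L=\lceil4\log n\rceil$, $a=c'(L/n)^{1/(2+\kappa)}$ and $b=a/(\pi f_0L)$, where $c'$ is chosen after $c$. Then $b^\beta$ has the order of the third term of (2).

Put $\theta_R=\pi f_0bJ_R$, where the $J_R$ are independent binomial variables with parameters $L$ and $1/2$. They are conditioned to be even under the first prior and odd under the second. Since $\sum_j(-1)^j\binom Ljj^l=0$ for $0\le l<L$, the two laws of $\theta_R$ have the same moments of all orders below $L$.

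For every $x$, $p(x,q_\tau(x))=f_0+cb^\beta\cos(q_\tau(x)/b)$. Where $\varphi_R=1$, the quantile is exactly $\pi bJ_R$ and the cosine equals $(-1)^{J_R}$. Write $v_\pm=(f_0\pm cb^\beta)^{-\lambda}$. Then $S$ is within $|v_+-v_-|/4$ of $v_+$ under the first prior, and within the same distance of $v_-$ under the second. The separation is of order $b^\beta$.

In one cube, let $\mathcal L_\theta$ be the likelihood ratio of $\theta_R=\theta$ with respect to $\theta_R=0$. The Poisson formula gives

$$\mathbb E_0\,\mathcal L_\theta\mathcal L_{\tilde\theta}=e^{N\theta\tilde\theta},\qquad N=\frac{2nh^d}{f_0}\int\varphi^2\int(\zeta')^2.$$

Since $h^d\asymp(a/c)^\kappa$, we can choose $c'$ so that $Na^2\le L/e^2$. Expand the exponential and use the matching moments. The squared $L_2$ distance between the two mixed likelihood ratios is then at most

$$\sum_{l\ge L}\frac{(Na^2)^l}{l!}\le\sum_{l\ge L}e^{-l}\le Cn^{-4}.$$

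The total variation distance in one cube is thus $O(n^{-2})$. There are at most $n$ independent cubes, so the distance between the two mixtures tends to zero. This gives the third term of (2) and completes the proof of (10). ∎
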